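# A One-Potential Proof of the Throughput Guarantee for Two-Phase Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kodialam, Lakshman, Orlin, and Sengupta gave a combinatorial approximation scheme for maximum throughput two-phase routing in the hose model. We give a short, self-contained proof of its guarantee, with the algorithm, its parameters, and the approximation factor unchanged. The proof follows a single potential, which is at most zero when the algorithm starts and at least zero when it stops. Summing its increments gives the approximation factor directly. The estimates for one iteration are standard, but no dual program, a priori congestion bound, or additive regret term is needed. We also recover the original running time, counted in exact arithmetic operations. We assume only that link capacities are positive and that the optimal throughput is positive and finite.**

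***Index Terms*—Approximation schemes, hose traffic model, multiplicative weights, oblivious routing, potential functions, two-phase routing.**

## I. Introduction

Backbone traffic is hard to forecast, and operators would like one fixed configuration that serves every traffic pattern their access links can generate. *Two-phase routing* [6], [14] provides this by sending traffic first to intermediate nodes, in fixed proportions, and then on to its destination. The design problem is to choose the proportions and the paths that maximize throughput.

Kodialam, Lakshman, Orlin, and Sengupta [7] solve this problem approximately with Algorithm MAX-THROUGHPUT, an adaptation of the method of Garg and Könemann [5]. Their main theorem states that, whenever the optimum is positive and finite, the output is within a factor $1+\epsilon'$ of it. A companion theorem bounds the running time.

The algorithm keeps a weight $w(e)$ on each link $e$ of capacity $u_e$, and stops when $D=\sum_e u_ew(e)$ reaches 1. The earlier analyses of this method known to us bound $D$ and a single weight separately over the whole run. Combining the two bounds leaves an error term, which a further argument shows to be small. We instead follow the single quantity

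$$\Phi=\ln D-(1-\epsilon)\ln\big(u_ew(e)\big),$$

where $\epsilon$ is the step parameter of the algorithm. Because of the coefficient $1-\epsilon$, the initialization says that $\Phi\le0$ and the stopping rule says that $\Phi\ge0$. The increments of $\Phi$ therefore have a nonnegative sum, and this inequality is the approximation guarantee.

Section II formulates the problem. Section III gives the algorithm and states both theorems. Section IV compares the proof with earlier ones, and Section V concludes. The complete proofs are in Appendix A.

### A. Notation

We follow the notation of [7]. The network is a directed graph $G=(N,E)$ with $n$ nodes, $m$ links, and capacities $u_e>0$. The set of simple paths from $i$ to $j$ is $\mathcal P_{ij}$. Under positive link weights $w$, the cost of a cheapest such path is $SP(i,j)$. This is $\infty$ if there is no path, and we take $0\cdot\infty=0$.

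## II. Linear Programming Formulation

In the hose model [3], at most $R_i\ge0$ units of traffic enter the network at node $i$ and at most $C_i\ge0$ units leave there. Suppose that a fraction $\alpha_k$ of all traffic uses $k$ as its intermediate node. The bandwidth to reserve from $i$ to $j$ is then $\alpha_jR_i$ for the first phase and $\alpha_iC_j$ for the second. If the split ratios are left unnormalized, their sum is the throughput. This gives the path formulation of [7]:

$$\text{maximize}\quad\sum_{k\in N}\alpha_k$$

subject to $\alpha_k\ge0$, $x(P)\ge0$, and

$$\sum_{P\in\mathcal P_{ij}}x(P)=\alpha_jR_i+\alpha_iC_j\qquad\forall\,i\ne j, \tag{1}$$

$$\sum_{P\ni e}x(P)\le u_e\qquad\forall\,e\in E. \tag{2}$$

Let $\lambda^*$ be the optimal value. We assume $0<\lambda^*<\infty$, as is implicit in [7].

## III. Fast Combinatorial Algorithm

For link weights $w$, define

$$D=\sum_{e\in E}u_ew(e),\qquad V(k)=\sum_{i\ne k}R_i\,SP(i,k)+\sum_{j\ne k}C_j\,SP(k,j).$$

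Thus $D$ is the price of all the capacity in the network, and $V(k)$ is the least price of one unit of throughput through node $k$. The algorithm of [7] has parameters $\epsilon\in(0,1)$ and $\delta>0$.

---

**Algorithm MAX-THROUGHPUT**

Set $\alpha_k=0$ for all $k$. Set $flow(e)=0$ and $w(e)=\delta/u_e$ for all $e$.

**repeat**

1) Choose a node $\bar k$ minimizing $V$. Take shortest paths $P_i$ from $i$ to $\bar k$ and $Q_j$ from $\bar k$ to $j$, for all $i,j\ne\bar k$ with $R_i>0$ and $C_j>0$.
2) For each link, set $f(e)=\sum_{i:\,e\in P_i}R_i+\sum_{j:\,e\in Q_j}C_j$.
3) Set $\alpha=\min_{e:\,f(e)>0}u_e/f(e)$ and $\Delta(e)=\alpha f(e)$.
4) Send $\alpha R_i$ along each $P_i$ and $\alpha C_j$ along each $Q_j$. Add $\alpha$ to $\alpha_{\bar k}$, and add $\Delta(e)$ to each $flow(e)$.
5) Multiply each $w(e)$ by $1+\epsilon\Delta(e)/u_e$.

**until** $D\ge1$.

Divide all split ratios and flows by $scale=\max_e flow(e)/u_e$, and output them.

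---

The steps are well defined. Since $\lambda^*>0$, some $V(k)$ is finite, so the paths exist. Since $\lambda^*<\infty$, the vector $f$ is nonzero, for otherwise $\alpha_{\bar k}$ could grow without using any capacity. Step 3 ensures that $0\le\Delta(e)\le u_e$ on every link, with $\Delta(e)=u_e$ on at least one.

The value of $\delta$ prescribed in [7] is

$$\delta_0=\frac{1+\epsilon}{[(1+\epsilon)m]^{1/\epsilon}}=(1+\epsilon)^{1-1/\epsilon}\,m^{-1/\epsilon}\le m^{-1/\epsilon}.$$

The following statements therefore contain Theorems 1 and 2 of [7].

*Theorem 1:* Suppose that $0<\lambda^*<\infty$. Given $\epsilon'>0$, let $\epsilon=1-1/\sqrt{1+\epsilon'}$. For every $\delta$ with $0<\delta\le m^{-1/\epsilon}$, and in particular for $\delta=\delta_0$, Algorithm MAX-THROUGHPUT returns a feasible solution of value at least

$$(1-\epsilon)^2\lambda^*=\frac{\lambda^*}{1+\epsilon'}.$$

*Theorem 2:* Under the same hypotheses, the algorithm stops after at most $1+m\log_{1+\epsilon}(1/\delta)$ iterations. For $\delta=\delta_0$, its running time is

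$$O\!\left(\frac{nm}{\epsilon^2}(m+n\log n)\log 2m\right),$$

where, as in [7], exact arithmetic operations and comparisons have unit cost.

For $m\ge2$, the factor $\log 2m$ is $O(\log m)$, which is the form given in [7]. Both proofs are in Appendix A.

## IV. Related Work

Routing through an intermediate node goes back to Valiant [11]. The formulation, the algorithm, and the guarantees above are due to [7], and the variable step size and stopping rule are due to Garg and Könemann [5]. We compare our proof with the two established ways of analyzing this method. Below, $A$ denotes $\sum_k\alpha_k$ before scaling.

*The primal-dual analysis.* The proof in [7] follows [5]. It introduces the dual program and solves a recurrence for $D$ to obtain a lower bound on $A$. It then bounds how far the last iteration can push the weights, which gives an upper bound on $scale$. Finally, it substitutes $\delta_0$ and estimates a quotient of logarithms. Our proof does not bound either $A$ or $scale$ on its own.

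*The regret analysis.* The shortest earlier proofs that we know are in the style of Young [12], [13] and of Arora, Hazan, and Kale [1]. They compare the total weight with one weight, an idea familiar from Littlestone and Warmuth [10]. In the present notation, the comparison gives

$$(1-\epsilon)\,scale\le\frac{A}{\lambda^*}+\frac{\ln m}{\epsilon}.$$

One must then show that the last term is relatively small. In [1] and [13], this is arranged by running until the congestion reaches about $\epsilon^{-2}\ln m$. The more recent analyses in [2] and [8] similarly prescribe a large number of rounds. For the stopping rule of [7], one needs a second estimate, such as $A/\lambda^*\ge(1-\epsilon)\epsilon^{-2}\ln m$, which is then substituted into the first. In our proof the additive term never appears, so the second estimate and the substitution are both unnecessary.

*What is borrowed.* Lemma 1 below and the elementary bounds on $\ln(1+z)$ are standard. Direct comparison with an optimal primal solution appears in [12, Lemma 3]. Counting iterations with a potential summed over all constraints appears in [12, Lemma 4]. The closest precedents for $\Phi$ are the weighted difference of two log-sums in that same lemma and the product potential of Koufogiannakis and Young [9]. Both balance packing constraints against covering constraints, and both leave an additive logarithmic term to be absorbed.

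Our contribution is the choice of a potential whose two boundary conditions are the initialization and the stopping rule. We have not seen this choice elsewhere. It shortens the multiplicative weights argument, while the underlying mechanism remains the classical one.

## V. Conclusion

The guarantee for Algorithm MAX-THROUGHPUT follows from the signs of one potential at the two ends of the run and one bound on its increments. The proof also explains the parameters. The condition $\delta\le m^{-1/\epsilon}$ is exactly the condition that the potential starts at or below zero. One factor $1-\epsilon$ in the guarantee is the coefficient in the potential, and the other is the cost of taking discrete steps.

## Appendix

### A. Proofs of Theorems 1 and 2

We first bound the effect of one iteration on $D$, and then prove the two theorems.

*Lemma 1:* An iteration with step $\alpha$ multiplies $D$ by at most $1+\epsilon\alpha/\lambda^*$.

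*Proof:* Price an optimal solution $(\alpha^*,x^*)$ using the weights at the start of the iteration. By (2), then (1), and then the choice of $\bar k$,

$$
\begin{aligned}
D&\ge\sum_Px^*(P)\sum_{e\in P}w(e)\ge\sum_{i\ne j}(\alpha_j^*R_i+\alpha_i^*C_j)\,SP(i,j)\\
&=\sum_k\alpha_k^*V(k)\ge\lambda^*V(\bar k).
\end{aligned}
$$

Step 5 increases $D$ by $\epsilon\sum_ew(e)\Delta(e)=\epsilon\alpha V(\bar k)$, which is at most $\epsilon\alpha D/\lambda^*$. ∎

*Proof of Theorem 1:* Termination is shown in the proof of Theorem 2, which does not depend on this one. Step 4 preserves (1), and the final scaling enforces (2). The output is therefore feasible. Its value is $A/scale$, where $A$ is the sum of the steps $\alpha$.

Fix a link $e$ that attains the maximum defining $scale$, and let

$$\Phi=\ln D-(1-\epsilon)\ln\big(u_ew(e)\big).$$

At the start, $\Phi=\ln(m\delta^\epsilon)\le0$. At the end, $u_ew(e)\le D$ and $D\ge1$, so $\Phi\ge\epsilon\ln D\ge0$.

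We have $\ln(1+z)\le z$ for $z\ge0$, and $\ln(1+z)\ge z/(1+z)\ge(1-\epsilon)z$ for $0\le z\le\epsilon$. By Lemma 1 and Step 5, an iteration thus increases $\Phi$ by at most

$$\ln\Big(1+\frac{\epsilon\alpha}{\lambda^*}\Big)-(1-\epsilon)\ln\Big(1+\frac{\epsilon\Delta(e)}{u_e}\Big)\le\epsilon\left[\frac{\alpha}{\lambda^*}-(1-\epsilon)^2\frac{\Delta(e)}{u_e}\right].$$

Summing over all iterations gives $0\le A/\lambda^*-(1-\epsilon)^2\,scale$. Hence $A/scale\ge(1-\epsilon)^2\lambda^*$. ∎

*Proof of Theorem 2:* The product $\prod_eu_ew(e)$ starts at $\delta^m\le1$. Each iteration multiplies it by at least $1+\epsilon$, because no weight decreases and some link has $\Delta(e)=u_e$. If the loop continues after iteration $t$, then every factor is at most $D<1$, so $(1+\epsilon)^t\delta^m<1$. There are therefore at most $1+m\log_{1+\epsilon}(1/\delta)$ iterations. Since $\ln(1/\delta_0)\le\epsilon^{-1}\ln 2m$ and $\ln(1+\epsilon)\ge\epsilon/2$, this is at most $1+2m\epsilon^{-2}\ln2m$ for $\delta=\delta_0$.

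With nonnegative weights, Dijkstra's algorithm with Fibonacci heaps finds shortest paths from one source in $O(m+n\log n)$ time [4]. Each iteration runs it from all $n$ sources. Evaluating $V$, tracing at most $2n$ paths, and updating the links take a further $O(n^2+m)$ time. An iteration thus costs $O(n(m+n\log n))$, and the bound follows. ∎
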